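# The Regret Spectrum of Contextual Decision-Making with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent who serves $T$ random requests from a fixed inventory, where the reward and consumption of each action depend on a random external factor that is not seen in advance. With finite supports, the regret against the fluid benchmark was known to be constant or logarithmic under non-degeneracy and $\widetilde O(\sqrt T)$ in general. We determine all the exponents that occur: the set of growth exponents of the gap between the fluid optimum and the online optimum is exactly
$$[0,\tfrac18]\cup\{\tfrac14,\tfrac12\}.$$
The classification rests on the *depth* $d$ of an instance, which is computed by linear programming. The gap is $\Theta(\sqrt T)$ if $d=1$, is $\Theta(T^{1/4})$ if $d=2$, and is $O(T^{1/8})$ otherwise. On the algorithmic side, a single algorithm that knows neither the distributions nor the depth has regret $O(T^{2^{-d}})$ on every instance, and $O(1)$ when $d=\infty$. This rate is the best possible for each depth. It needs no uniqueness or non-degeneracy assumption and holds with both full and partial information feedback.

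## 1 Introduction

In contextual decision-making with knapsacks (CDMK), an agent sees a request $\theta_t$ in each of $T$ rounds and chooses an action $a_t$. An independent external factor $\gamma_t$ then determines the reward and the resources consumed. The agent wants to maximize the total reward from an inventory proportional to $T$. Performance is usually compared with the fluid optimum $V^{\rm FL}$, a linear programming (LP) upper bound on the value $V^{\rm ON}$ of the best online strategy.

Chen, Ai, Yang, Pan, Wang and Deng [1] asked when $o(\sqrt T)$ regret is possible in this model, and how close $V^{\rm FL}$ is to $V^{\rm ON}$. For a unique and non-degenerate fluid solution, they obtained $O(1)$ regret with full feedback and $O(\log T)$ regret with partial feedback. They linked unique degenerate solutions to an $\Omega(\sqrt T)$ gap, and proved $\widetilde O(\sqrt T)$ regret in general. These results suggest a dichotomy between constant and square-root behavior. A very small instance already breaks it.

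**Example 1.1 (Two routes).** A factory has $T/2$ tons of goods and $T/2$ units of money, and its reward is the tonnage shipped. Let $\gamma_t\in\{0,1\}$ be a fair coin. Route A ships exactly half a ton and costs a toll of $\gamma_t$. Route B is free and ships $\gamma_t$ tons.

Every mixture of the two routes is fluid-optimal, and each route alone loses $\Theta(\sqrt T)$. Now use A until the money runs out, and then B. Route B is needed for about $\sqrt T$ rounds, so only about $T^{1/4}$ tons are left over. Our results show that $\Theta(T^{1/4})$ is the true gap.

In this example one action corrects the noise of another, and the correction creates a smaller noise of its own. How far can this go? Which rates occur, and can an agent attain them without knowing the distributions?

### 1.1 Our Contributions

This work makes three contributions.

**Exact criteria for the rates $\sqrt T$ and $T^{1/4}$.** Starting from the set of all fluid optima, we repeatedly delete the actions whose noise cannot be corrected by the actions still in use. The depth $d$ is the number of steps until no solution is left. The gap is $\Theta(\sqrt T)$ exactly when $d=1$, and $\Theta(T^{1/4})$ exactly when $d=2$ (cf. Theorem 3.1). In particular, $o(\sqrt T)$ regret against the fluid benchmark is possible if and only if $d\ge2$.

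**One algorithm for all instances.** Algorithm 1 has regret $O(T^{2^{-d}})$ with full or partial feedback, with no logarithmic factor (cf. Theorem 4.1). For finite supports, this recovers or improves the dependence on $T$ of every regret bound in [1]. For example, the $O(\log T)$ bound for partial feedback becomes $O(1)$ and extends to all instances of infinite depth.

**The complete spectrum of exponents.** For each finite $d$, some instance of depth $d$ has gap $\Theta(T^{2^{-d}})$ (cf. Theorem 5.1). At depth three a second mechanism appears. With the reward function, consumption function and inventory held fixed, changing only the law of the external factor produces every exponent in $(0,1/8)$ (cf. Theorem 5.2). Two independent fair coins, for instance, give $T^{1/12+o(1)}$. Hence the possible exponents are exactly $[0,1/8]\cup\{1/4,1/2\}$ (cf. Theorem 5.3).

*Table 1: A summary of our results. Constants depend on the instance.*

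| Depth | $V^{\rm FL}-V^{\rm ON}$ | Regret of Algorithm 1 |
|---|---|---|
| $d=1$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |
| $d=2$ | $\Theta(T^{1/4})$ | $\Theta(T^{1/4})$ |
| $3\le d<\infty$ | $O(T^{2^{-d}})$, tight for some instances | $O(T^{2^{-d}})$ |
| $d=\infty$ | $O(1)$ | $O(1)$ |

### 1.2 Related Work

**Knapsack problems beyond the worst case.** The closest work is [1], whose model we use. For bandits with knapsacks [2], logarithmic regret is known under structural conditions on the LP [3, 4]. In network revenue management, consumption is seen before the decision. There, re-solving has constant regret under non-degeneracy [5, 6]. Degeneracy can make the fluid benchmark loose by $\sqrt T$, although constant regret against hindsight remains possible [7, 8, 9]. Chen [10] studies constant and square-root rates with a Markov state and a unique LP optimum.

Li, Wang and Zhang [11] observe that tied fluid solutions can differ by order $\sqrt T$ in online revenue because their variances differ. They obtain constant regret against the online optimum for a known multinomial logit model. Intermediate polynomial rates against hindsight are known for *continuous* distributions with little mass near an acceptance threshold [12, 13]. Our rates arise with finite supports. To our knowledge, no intermediate rate was previously known for the fluid gap in this setting.

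**Techniques.** Our deletion procedure is modeled on facial reduction [14], and the exponent $2^{-d}$ resembles Sturm's error bound for linear matrix inequalities [15]. The rule used within one face is the classical steering rule of approachability and max-weight scheduling [16, 17], which we analyze with Hajek's drift argument [18]. Perchet and Mannor [19] study fast and slow approachability against an adversary. The continuum of exponents comes from the exit of a planar walk from a wedge [20], which we treat with standard Lyapunov functions [21].

## 2 Preliminaries

There are $n$ resources with initial inventory $\rho T$, where $\rho\in(0,1]^n$ is fixed and has smallest entry $\rho^{\min}$. The requests $\theta_t$ and external factors $\gamma_t$ are mutually independent, with mass functions $u$ and $v$ whose supports $\Theta$ and $\Gamma$ are finite.

After seeing $\theta_t$, the agent picks $a_t$ from a finite set $A$. It earns $r_t=r(\theta_t,a_t,\gamma_t)\in[0,1]$ and consumes $c_t=c(\theta_t,a_t,\gamma_t)\in[0,1]^n$. The functions $r$ and $c$ are known, while $u$ and $v$ are not. The null action $0\in A$ earns and consumes nothing. Write $R(\theta,a)=\mathbb E_\gamma\, r(\theta,a,\gamma)$ and $C(\theta,a)=\mathbb E_\gamma\, c(\theta,a,\gamma)$.

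A strategy is feasible if $\sum_t c_t\le\rho T$ always holds. The online optimum $V^{\rm ON}$ is the largest expected reward of a feasible non-anticipating strategy that knows $u$ and $v$.

**The fluid benchmark.** We write the fluid LP in standard form over the index set $\mathcal I=(\Theta\times A)\cup[n]$. The variable $x_{\theta,a}$ is the frequency of the *pair* $(\theta,a)$, and $x_i$ is the slack of resource $i$. Then $V^{\rm FL}=TJ$, where
$$J=\max_{x\ge0}\ \sum_{\theta,a}R(\theta,a)x_{\theta,a}\quad\text{s.t.}\quad \sum_a x_{\theta,a}=u(\theta)\ \ \forall\theta,\qquad \sum_{\theta,a}C(\theta,a)x_{\theta,a}+\sum_i x_ie_i=\rho .$$
We abbreviate this as $\max\{R^\top x: Mx=b,\ x\ge0\}$. The columns of $M$ are $m_{\theta,a}=(e_\theta,C(\theta,a))$ and $m_i=(0,e_i)$, and $b=(u,\rho)$. Every feasible $x$ lies in $[0,1]^{\mathcal I}$.

The *regret* of a strategy with expected reward $Rew$ is $V^{\rm FL}-Rew$. It is at least
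$$\mathrm{Gap}_T:=V^{\rm FL}-V^{\rm ON}\ge0 .$$

**Information feedback model.** We use the two models of [1]. With *full* feedback, $\gamma_t$ is revealed after every round. With *partial* feedback, it is revealed only if $a_t\ne0$.

**Conventions.** The Euclidean norm is $|\cdot|$. Constants in $O$, $\Omega$, $\Theta$, $\lesssim$ and $\gtrsim$ may depend on the instance but not on $T$. We set $T^{2^{-\infty}}=1$.

## 3 The Depth of an Instance

The *support* of a set of LP solutions is the set of indices that are positive in at least one of them.

**Definition 3.1 (Depth).** Let $F_0$ be the set of optimal solutions of the fluid LP. Given a nonempty $F_\ell$ with support $S_\ell$, let
$$H_\ell=\operatorname{span}\Big(\{C(\theta,a)-C(\theta,a'):(\theta,a),(\theta,a')\in S_\ell\}\cup\{e_i:i\in S_\ell\cap[n]\}\Big)\subseteq\mathbb R^n .$$
A pair $(\theta,a)\in S_\ell$ is *safe at level $\ell$* if $c(\theta,a,\gamma)-\rho\in H_\ell$ for all $\gamma\in\Gamma$, and *unsafe* otherwise. Let
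$$F_{\ell+1}=\{x\in F_\ell: x_{\theta,a}=0\text{ for every pair that is unsafe at level }\ell\}.$$
Stop at the first level $h$ at which either every pair of $S_h$ is safe or $F_{h+1}=\emptyset$. The *depth* is $d=\infty$ in the first case and $d=h+1$ in the second.

The space $H_\ell$ consists of the directions in which the agent can shift its mean consumption while using only $S_\ell$. A pair is safe if such a shift can undo each of its possible deviations from the per-round budget. Each step of the construction needs only LPs and rank computations of polynomial size.

In Example 1.1, $H_0$ is the money axis. Route A is safe at level 0 and route B is not. Thus $F_1$ uses A alone, $H_1=\{0\}$, and A is unsafe at level 1. The depth is two.

**Proposition 3.1.**

1. We have $h\le n$, and $d\in\{1,\dots,n\}\cup\{\infty\}$.
2. If the fluid LP has a non-degenerate optimal basic solution, then $d=\infty$.
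3. If the fluid optimum is unique, or if $c$ does not depend on $\gamma$, then $d\in\{1,\infty\}$.

The last part explains why earlier settings show only two rates. Intermediate depths require both ties in the LP and an external factor that affects consumption.

**Theorem 3.1 (Benchmark gap).** *For every instance,*
$$\mathrm{Gap}_T=\begin{cases}\Theta(T^{1/2}),&d=1,\\ \Theta(T^{1/4}),&d=2,\\ O(T^{2^{-d}}),&3\le d\le\infty.\end{cases}$$

The lower bounds are proved in Appendix A, and the upper bounds follow from Theorem 4.1. The idea of the lower bounds is as follows. The part of the consumption noise orthogonal to $H_0$ is a martingale, and the regret is at least a constant times its expected final size. A strategy with regret $g$ can therefore play unsafe pairs only about $g^2$ times. At depth one it needs order $T$ such plays. At depth two it needs order $\sqrt T$ of them to correct the noise orthogonal to $H_1$.

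Theorem 3.1 also refines Theorem 2.1 of [1], which states an $\Omega(\sqrt T)$ gap for every unique degenerate optimum. That statement needs a condition on the noise: a single non-null action with constant reward and constant consumption $\rho$ gives a unique degenerate optimum and zero gap. For a unique optimum, the exact condition is that some pair in its support is unsafe. Otherwise the gap is $O(1)$.

## 4 Steering along Nested Faces

The algorithm tracks the *imbalance*
$$\Delta_t=\sum_{s\le t}(c_s+w_s-\rho).$$
Here $w_s\ge0$ is an amount of inventory that it writes off, for bookkeeping only.

It also keeps a *plan*, which consists of estimated supports $\widehat S_0,\dots,\widehat S_{\hat h}$, estimated mean consumptions $\widehat C$, and a number $\hat\delta>0$. The last of these estimates a margin $\delta$ that measures how fast the imbalance can be steered. Appendix B.1 defines $\delta$ and computes the plan by thresholded LPs of polynomial size.

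The *level-$\ell$ rule* pushes the imbalance toward zero using only $\widehat S_\ell$:
$$a_t\in\arg\min_{a:(\theta_t,a)\in\widehat S_\ell}\langle\Delta_{t-1},\widehat C(\theta_t,a)\rangle,\qquad w_t^i=2\cdot\mathbf 1[\,i\in\widehat S_\ell,\ \Delta_{t-1}^i<0\,].\tag{1}$$
If no action is available, the rule plays the null action. The algorithm moves between levels using the thresholds
$$\kappa_\ell=4^{-\ell}\min\{\hat\delta/32,\ \rho^{\min}/2\}.$$

> **Algorithm 1: Steering along Nested Faces.**
>
> **Input:** $\rho$, $T$. **Initialization:** $\Delta_0=0$, $T_1=\lfloor T/2\rfloor$, and an arbitrary plan.
>
> **For** $t=1,\dots,T$:
>
> 1. If some resource has less than one unit left, stop.
> 2. If $t\le T_1+1$, set $\ell\gets\hat h$.
> 3. If $t>T_1$, decrease $\ell$ by one as long as $\ell\ge0$ and $|\Delta_{t-1}|>\kappa_\ell(T-t+1)$. If $\ell<0$, stop.
> 4. Observe $\theta_t$. If $t=q^2\le T_1$ for an integer $q$ and fewer than $q$ external factors have been seen, *probe*: play any non-null action and set $w_t=0$. Otherwise apply (1).
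> 5. Set $\Delta_t\gets\Delta_{t-1}+c_t+w_t-\rho$.
> 6. If $t=q^2\le T_1$, recompute the plan from the first $q$ requests and the first $q$ observed external factors.

After stopping, the agent plays only the null action. Step 1 guarantees feasibility.

**Theorem 4.1.** *For every instance of depth $d\in\{1,\dots,n,\infty\}$, with full or partial information feedback, Algorithm 1 satisfies*
$$V^{\rm FL}-Rew=O\big(T^{2^{-d}}\big).$$

The proof is in Appendix B. At level $\ell$, the rule controls the part of the imbalance that lies in $H_\ell$, and the orthogonal part is a martingale. A level entered with $\nu$ rounds to go is therefore left with about $\sqrt\nu$ rounds to go. By safety, everything accumulated at level $\ell$ lies in $H_{\ell-1}$, so the next level can remove it. Each level thus takes one square root.

These inclusions hold exactly once the supports are identified. The mean consumptions are then needed only to constant accuracy, which is why learning does not change the rate. The constant is not uniform over instances, since nearly degenerate instances take longer to identify. Appendix B.5 extends the bound to bandit feedback at an additive cost of $O(\log^3T)$.

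## 5 Beyond Depth Two – A Continuum of Exponents

We first show that Theorem 4.1 cannot be improved at any depth.

**Theorem 5.1.** *For every integer $d\ge1$, there is an instance of depth $d$ with $\mathrm{Gap}_T=\Theta(T^{2^{-d}})$.*

From depth three on, however, the depth no longer determines the rate.

**Theorem 5.2.** *There are fixed $r$, $c$ and $\rho$, with one request type, seven non-null actions, ten resources and $\Gamma=\{\pm1\}^2$, with the following property. If the two coordinates of $\gamma$ are fair signs with correlation $\cos\omega$, where $0<\omega<\pi$, then the depth is three and*
$$\mathrm{Gap}_T=T^{\frac{\omega}{4(\pi+\omega)}+o(1)} .$$

Both theorems are proved in Appendix C. In the instance of Theorem 5.2, the first correction leaves a planar error of size $T^{1/4}$. Removing this error is free if it lies in a certain quadrant, and otherwise costs the square root of its distance to the quadrant.

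Since the cost is concave, the agent does better by gambling. It lets the error diffuse and stops when the error enters the quadrant. With probability about $T^{-\alpha/4}$, where $\alpha=\pi/(\pi+\omega)$, the error instead grows to $\sqrt T$ and costs $T^{1/4}$. The expected loss is about $T^{(1-\alpha)/4}$, and we prove that no strategy has a smaller exponent.

**Theorem 5.3 (Spectrum).** *As the instance varies, the quantity*
$$\limsup_{T\to\infty}\frac{\log(1+\mathrm{Gap}_T)}{\log T}$$
*takes exactly the values in $[0,1/8]\cup\{1/4,1/2\}$. The same holds for the lower limit.*

*Proof.* Theorem 3.1 excludes all other values and gives $0$ for non-degenerate instances. Theorem 5.1 gives $1/2$, $1/4$ and $1/8$. Theorem 5.2 gives $(0,1/8)$. ∎

## 6 Concluding Remarks

This work determines which regret exponents occur in CDMK with finite supports, and which instances have the two largest ones. A single learning algorithm has the optimal order of regret against the fluid benchmark on every instance of depth $1$, $2$ or $\infty$. At every other depth, it matches the hardest instances of that depth.

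For $3\le d<\infty$, we do not give the exponent of each individual instance, and we do not claim that Algorithm 1 attains it. Theorem 5.2 shows that a formula for this exponent would have to involve the covariances of the noise.

---

# Appendix

Appendix A proves Proposition 3.1 and the lower bounds of Theorem 3.1. Appendix B proves Theorem 4.1. Appendix C proves Theorems 5.1 and 5.2. Besides standard martingale inequalities, we use two facts about linear systems.

* **Hoffman's bound [22].** For each feasible finite system of linear equations and inequalities, a point that violates every constraint by at most $\epsilon$ is within $O(\epsilon)$ of the solution set. The constant depends only on the system.
* **Strict complementarity [23].** If $\{x\ge0:M'x=b\}$ is nonempty with support $S$, there is a vector $p$ with $p^\top b=0$, with $p^\top m_j=0$ for $j\in S$, and with $p^\top m_j\ge1$ for every other column $m_j$ of $M'$.

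## A Missing Proofs in Section 3

### A.1 Basic Properties and Proof of Proposition 3.1

Let $P_\ell$ and $Q_\ell$ be the orthogonal projections onto $H_\ell$ and $H_\ell^\perp$. Both $S_\ell$ and $H_\ell$ decrease with $\ell$. Since $u(\theta)>0$, each request has at least one pair in $S_\ell$ for $\ell\le h$.

**Lemma A.1.** *Let $\ell\le h$.*

1. *$F_\ell$ is the set of feasible LP solutions supported on $S_\ell$.*
2. *For $(\theta,a)\in S_\ell$, the vector $\bar C_\ell(\theta):=Q_\ell C(\theta,a)$ does not depend on $a$, and $\sum_\theta u(\theta)\bar C_\ell(\theta)=Q_\ell\rho$.*

*Proof.* For $\ell=0$, the first claim is complementary slackness. By induction, a feasible solution supported on $S_{\ell+1}$ lies in $F_\ell$. It also vanishes on the unsafe pairs, so it lies in $F_{\ell+1}$.

Independence of $a$ follows from the definition of $H_\ell$. For the identity, apply $Q_\ell$ to the resource constraints at any $x\in F_\ell$. ∎

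*Proof of Proposition 3.1.* If $H_0=\mathbb R^n$, every pair is safe at level 0. If $H_{\ell+1}=H_\ell$, every pair of $S_{\ell+1}$ is safe at level $\ell+1$. So the levels with an unsafe pair have strictly decreasing proper subspaces, and there are at most $n$ such levels. This proves part 1.

A non-degenerate optimal basis puts $|\Theta|+n$ independent columns in $S_0$. In general,
$$H_\ell=\{z:(0,z)\in\operatorname{span}(m_j:j\in S_\ell)\}.\tag{2}$$
Hence $H_0=\mathbb R^n$, which proves part 2.

If $F_0$ is a single point, deleting any pair in its support makes $F_1$ empty. If $c$ does not depend on $\gamma$, a pair $(\theta,a)\in S_0$ is safe exactly when $\bar C_0(\theta)=Q_0\rho$. Then either all pairs are safe, or some request loses all its pairs. This proves part 3. ∎

### A.2 A Martingale Lemma

The first part below is a version of Burkholder's weak-type inequality [24].

**Lemma A.2.** *Let $Z_t$ be a vector martingale with $Z_0=0$ and bounded increments. Let $U_t$ be adapted and nondecreasing with $U_0=0$. Suppose $|Z_t|^2-\sigma^2U_t$ is a submartingale for a constant $\sigma>0$.*

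1. *For $s\ge1$, $\Pr[U_T\ge s]\lesssim \mathbb E|Z_T|/\sqrt s$.*
2. *If $\mathbb EU_T\gtrsim T$, then $\mathbb E|Z_T|\gtrsim\sqrt T$.*

*Proof.* Let $\tau$ be the first time that $|Z_t|\ge\sqrt s$, capped at $T$. Doob's inequality gives $\Pr[\tau<T]\le\mathbb E|Z_T|/\sqrt s$. Also,
$$\sigma^2\,\mathbb EU_\tau\le\mathbb E|Z_\tau|^2\lesssim\sqrt s\,\mathbb E|Z_\tau|\le\sqrt s\,\mathbb E|Z_T|.$$
Markov's inequality for $U_\tau$ completes part 1.

For part 2, we have $\mathbb E|Z_T|^2\gtrsim T$, while bounded increments give $\mathbb E|Z_T|^4\lesssim T^2$. By Hölder's inequality, $\mathbb E|Z_T|\ge(\mathbb E|Z_T|^2)^{3/2}(\mathbb E|Z_T|^4)^{-1/2}\gtrsim\sqrt T$. ∎

### A.3 Proof of the Lower Bounds in Theorem 3.1

Fix a feasible strategy with regret $g$. Let $X_{\theta,a}$ count its plays of $(\theta,a)$, and let $X_i$ be the final leftover of resource $i$. Then
$$N:=MX-Tb=\sum_{t=1}^T\big(e_{\theta_t}-u,\ C(\theta_t,a_t)-c_t\big)$$
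is a sum of bounded martingale differences. So $\bar x=\mathbb EX/T$ is feasible for the fluid LP, and $g=T(J-R^\top\bar x)$.

Let $O_\ell=\sum_{j\notin S_\ell}X_j$, and let $U_\ell$ count the plays of pairs in $S_\ell$ that are unsafe at level $\ell$. We record three facts.

First, $\sum_{j\notin S_0}x_j\lesssim J-R^\top x$ holds at each vertex of the feasible polytope, and hence on the whole polytope. Therefore
$$\mathbb EO_0\lesssim g.\tag{3}$$

Second, suppose $F_{\ell+1}=\emptyset$. By Lemma A.1, no feasible solution vanishes both outside $S_\ell$ and on the unsafe pairs. Compactness gives
$$\mathbb E[O_\ell+U_\ell]\gtrsim T.\tag{4}$$

Third, by Lemma A.1,
$$Z^\ell_t=\sum_{s\le t}\Big(\bar C_\ell(\theta_s)-Q_\ell\rho+Q_\ell\big(c_s-C(\theta_s,a_s)\big)\Big)$$
is a martingale. Its increment equals $Q_\ell(c_s-\rho)$ whenever $(\theta_s,a_s)\in S_\ell$. Given that an unsafe pair is played, this increment has second moment at least a positive constant. So Lemma A.2 applies to $Z^\ell$ and the running count of unsafe plays. Moreover, $\sum_t(c_t-\rho)=-\sum_iX_ie_i$, and $Q_\ell e_i=0$ for $i\in S_\ell$. Hence
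$$|Z_T^\ell|\lesssim O_\ell .\tag{5}$$

**Depth one.** We may assume $g\le\sqrt T$. For large $T$, (3) and (4) give $\mathbb EU_0\gtrsim T$. Then Lemma A.2, (5) and (3) give $\sqrt T\lesssim\mathbb E|Z_T^0|\lesssim g$.

**Depth two.** Suppose $g\le\epsilon^3T^{1/4}$, where $\epsilon\in(0,1)$ is a small constant and $T$ is large. The implied constants below do not depend on $\epsilon$.

Put $D=O_0+U_0$. By (3), (5), Markov's inequality and Lemma A.2,
$$\Pr[D>\epsilon\sqrt T]\lesssim \frac{g}{(\epsilon\sqrt T)^{1/2}}\le\epsilon^2 .$$
Since $D\lesssim T$, it follows that $\mathbb ED\lesssim\epsilon T$. By Cauchy–Schwarz, every $Y\ge0$ with $\mathbb EY^2\lesssim T$ also satisfies
$$\mathbb E\min\{D,Y\}\le\epsilon\sqrt T+\big(\mathbb EY^2\cdot\Pr[D>\epsilon\sqrt T]\big)^{1/2}\lesssim\epsilon\sqrt T.\tag{6}$$

Let $S'$ be $S_0$ with its unsafe pairs removed, so that $D=\sum_{j\notin S'}X_j$. The feasible solutions supported on $S'$ form $F_1$. Strict complementarity gives $p$ with $p^\top b=0$, $p^\top m_j=0$ on $S_1$, and $p^\top m_j\ge1$ on $S'\setminus S_1$. Thus, for a constant $K$,
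$$p^\top N=\sum_j(p^\top m_j)X_j\ge O_1-KD.\tag{7}$$

Taking expectations in (7) gives $\mathbb EO_1\lesssim\epsilon T$. For small $\epsilon$, (4) then gives $\mathbb EU_1\gtrsim T$. By Lemma A.2,
$$\mathbb E|Z^1_T|\gtrsim\sqrt T.\tag{8}$$

On the other hand, (7) implies $(p^\top N)^-\le KD$. Since $p^\top N$ has mean zero and variance $O(T)$, (6) gives
$$\mathbb E(p^\top N)^+=\mathbb E(p^\top N)^-\lesssim\epsilon\sqrt T.$$
By (5) and (7), $|Z_T^1|\lesssim(p^\top N)^++D$, and therefore $|Z_T^1|\lesssim(p^\top N)^++\min\{D,|Z^1_T|\}$. Using (6) again, we obtain $\mathbb E|Z^1_T|\lesssim\epsilon\sqrt T$. This contradicts (8) for small $\epsilon$. Hence $g\gtrsim T^{1/4}$. ∎

## B Missing Proofs in Section 4

### B.1 Computing the Plan

For $\ell\le h$, let $\xi_\ell=\min_{j\in S_\ell}\max_{x\in F_\ell}x_j$. Let $\sigma_\ell$ be the smallest positive singular value of the column submatrix $M_{S_\ell}$. Define the margin
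$$\delta=\min\Big\{1,\ \min_{\ell\le h}\xi_\ell\sigma_\ell/|\mathcal I|\Big\}>0 .$$

**Lemma B.1.** *If $z\in H_\ell$ and $|z|\le\delta$, some $x\in[0,2]^{\mathcal I}$ supported on $S_\ell$ satisfies $Mx=b+(0,z)$.*

*Proof.* Averaging the maximizers in the definition of $\xi_\ell$ gives $x^\circ\in F_\ell$ with $x_j^\circ\ge\xi_\ell/|\mathcal I|$ on $S_\ell$. By (2), $(0,z)=My$ for some $y$ supported on $S_\ell$ with $|y|\le\delta/\sigma_\ell\le\xi_\ell/|\mathcal I|$. Take $x=x^\circ+y$. ∎

Call a plan *correct* if its supports are exactly $S_0,\dots,S_h$, if $\delta/2\le\hat\delta\le2\delta$, and if $|\widehat C(\theta,a)-C(\theta,a)|\le\delta/4$ for all pairs.

Given $q$ requests and $q$ external factors, form $\widehat C$, $\widehat M$, $\hat b$ and $\widehat R$ from the empirical distributions, using only the values that appear in the sample. With $\epsilon=q^{-1/20}$, set
$$\widehat F=\{x\in[0,1]^{\mathcal I}:\|\widehat Mx-\hat b\|_\infty\le\epsilon^4\},\qquad \widehat F_0=\Big\{x\in\widehat F:\widehat R^\top x\ge\max_{x'\in\widehat F}\widehat R^\top x'-\epsilon^2\Big\}.$$
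Run Definition 3.1 from $\widehat F_0$, up to level $n$ at most, with two changes.

* The support is $\widehat S_\ell=\{j:\max_{x\in\widehat F_\ell}x_j>\epsilon\}$.
* A pair in $\widehat S_\ell$ is declared safe if, for each sampled $\gamma$, some $y$ supported on $\widehat S_\ell$ satisfies $\|y\|_\infty\le1/\epsilon$ and $\|\widehat My-(0,c(\theta,a,\gamma)-\rho)\|_\infty\le\epsilon$.

Compute $\hat\delta$ by the formula for $\delta$, using $\widehat F_\ell$ and the smallest singular value of $\widehat M_{\widehat S_\ell}$ that exceeds $\epsilon$. If it is undefined, set $\hat\delta=1$.

**Lemma B.2.** *This plan is incorrect with probability $O(e^{-2\sqrt q})$.*

*Proof.* The decision to observe $\gamma_t$ is made before $\gamma_t$ is drawn, so the first $q$ observed factors are i.i.d. By Hoeffding's inequality, all empirical masses are within $\epsilon^5=q^{-1/4}$ of the truth, except with probability $O(e^{-2\sqrt q})$. It suffices to show that the plan is correct on this event for all large $q$. For such $q$, every element of $\Theta$ and $\Gamma$ appears in the sample, and all LP data have error $O(\epsilon^5)$.

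The set $\widehat F$ contains the true feasible set. By Hoffman's bound, it lies within $O(\epsilon^4)$ of that set. So $\max_{\widehat F}\widehat R^\top x=J+O(\epsilon^4)$. It follows that $F_0\subseteq\widehat F_0$, and that each point of $\widehat F_0$ violates the system defining $F_0$ by $O(\epsilon^2)$. Both properties pass to $F_\ell$ and $\widehat F_\ell$ as long as the same pairs have been deleted.

If $F_\ell=\emptyset$, compactness then gives $\widehat F_\ell=\emptyset$. Otherwise $\widehat F_\ell$ lies within $O(\epsilon^2)$ of $F_\ell$. Hence $\widehat S_\ell=S_\ell$, and $\xi_\ell$ is estimated with error $O(\epsilon^2)$.

Now consider the safety test. A target in the span of $M_{S_\ell}$ passes it with a fixed $y$. A target outside the span has a fixed positive distance from it, and fails because $|(\widehat M-M)y|=O(\epsilon^4)$. By (2), the same pairs are deleted, which completes the induction on $\ell$.

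Finally, singular values move by $O(\epsilon^5)$, so $\hat\delta=\delta+O(\epsilon^2)$. ∎

### B.2 The Drift of the Imbalance

Call a round *good* if it is not a probe and its plan is correct, and *bad* otherwise. This is determined by the history $\mathcal H_{t-1}$ before the round. Put
$$\zeta_t=\Delta_t-\Delta_{t-1},\qquad G=3\sqrt n,\qquad K=4G^2/\delta.$$
Then $|\zeta_t|\le G$ always holds.

**Lemma B.3.** *In a good round at level $\ell$:*

1. *$\mathbb E[Q_\ell\zeta_t\mid\mathcal H_{t-1}]=0$.*
2. *$Q_{\ell'}\zeta_t=0$ for all $\ell'<\ell$. If $d=\infty$ and $\ell=h$, then also $Q_h\zeta_t=0$.*
3. *If $|P_\ell\Delta_{t-1}|\ge K+|Q_\ell\Delta_{t-1}|$, then $\mathbb E[\,|P_\ell\Delta_t|\mid\mathcal H_{t-1}]\le|P_\ell\Delta_{t-1}|-\delta/8$.*

*Proof.* We have $w_t\in H_\ell$. Part 1 then follows from Lemma A.1. Part 2 holds because the pair played is safe at each of the levels named.

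For part 3, write $\Delta=\Delta_{t-1}$ and $\bar\zeta=\mathbb E[\zeta_t\mid\mathcal H_{t-1}]\in H_\ell$. Apply Lemma B.1 to $z=-\delta P_\ell\Delta/|P_\ell\Delta|$. The resulting $x$ describes a randomized choice of actions and write-offs in $S_\ell$ with mean increment $z$. Rule (1) minimizes the estimated inner product with $\Delta$ over all such choices, and each estimate has error at most $\delta|\Delta|/4$. Hence
$$\langle P_\ell\Delta,\bar\zeta\rangle=\langle\Delta,\bar\zeta\rangle\le-\delta|P_\ell\Delta|+\tfrac\delta2|\Delta|\le-\tfrac\delta4|P_\ell\Delta|,$$
where the last step uses $|\Delta|\le\sqrt2\,|P_\ell\Delta|$. Now apply
$$|y+y'|\le|y|+\frac{\langle y,y'\rangle}{|y|}+\frac{|y'|^2}{2|y|}$$
with $y=P_\ell\Delta$ and $y'=P_\ell\zeta_t$. The last term is at most $G^2/(2K)=\delta/8$. ∎

**Lemma B.4 (cf. [18]).** *Let $W_s$ be an adapted process whose increments are at most $3G$ in absolute value and whose conditional drift is at most $-\delta/8$ whenever $W_s\ge K$. With $\eta=\delta/(144G^2)$,*
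$$\mathbb E[e^{\eta W_s}\mid\mathcal H_0]\le O(1)+e^{\eta(W_0-s\delta/16)} .$$

*Proof.* Use $e^x\le1+x+x^2$ for $|x|\le1$. When $W_s\ge K$, the conditional mean of $e^{\eta W_{s+1}}$ is at most $e^{-\eta\delta/16}e^{\eta W_s}$. Otherwise it is at most $e^{\eta(K+3G)}$. Add the two bounds and iterate. ∎

### B.3 The First Half of the Horizon

If $J=0$, Theorem 4.1 is trivial, so assume $J>0$. Fix an optimal dual solution $(\mu,\lambda)$. By duality and complementary slackness,
$$J=u^\top\mu+\rho^\top\lambda,\qquad R(\theta,a)=\mu_\theta+\lambda^\top C(\theta,a)\ \text{ for }(\theta,a)\in S_0,\qquad\lambda_i=0\ \text{ for }i\in S_0 .\tag{9}$$

We analyze the run with Step 1 removed. It agrees with the true run until the latter stops, and we account for Step 1 at the end. Let $\mathcal B_t$ count the bad rounds up to time $t$, and put $\mathcal B=\mathcal B_{T_1}$.

**Lemma B.5.** *For each fixed $\epsilon>0$ and all $1\le t\le T_1$,*
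$$\Pr\Big[\max_{s\le t}|\Delta_s|+\mathcal B_t\ge\epsilon t\Big]\lesssim 1/t.\tag{10}$$
*Moreover, $\mathbb E|Q_h\Delta_{T_1}|\lesssim\sqrt T+\mathbb E\mathcal B$ and $\mathbb E\mathcal B\lesssim1$.*

*Proof.* Let $Z_t$ be the sum of $Q_h\zeta_s$ over good rounds $s\le t$, and let $Z_t^*=\max_{s\le t}|Z_s|$. By Lemma B.3, $Z_t$ is a martingale, so $\mathbb E(Z_t^*)^2\le4G^2t$. Also $|Q_h\Delta_t|\le Z_t^*+G\mathcal B_t$. This gives the bound on $\mathbb E|Q_h\Delta_{T_1}|$.

The process
$$W_t=|P_h\Delta_t|-Z_t^*-(G+1)\mathcal B_t$$
satisfies the hypotheses of Lemma B.4. In good rounds this follows from Lemma B.3, and in bad rounds $W_t$ decreases by at least one. Thus $\mathbb Ee^{\eta W_t}\lesssim1$. We also have
$$|\Delta_t|\le W_t+2Z_t^*+(2G+1)\mathcal B_t .$$

There are at most $\sqrt t$ probes up to time $t$, and they ensure that $q$ factors are available after round $q^2$. By Lemma B.2, the number of rounds up to $T_1$ with an incorrect plan has expectation at most $1+\sum_q(2q+1)\,O(e^{-2\sqrt q})\lesssim1$. Now (10) follows from a union bound for the $W_s$, Chebyshev's inequality for $Z_t^*$, and Markov's inequality for the number of rounds with an incorrect plan.

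It remains to bound the expected number of probes. By (9), $\mu_{\theta_s}+\lambda^\top(c_s+w_s)=0$ in any good round with a null action. If round $t+1=q^2\ge4$ is a probe, then fewer than $q$ earlier actions were non-null. In that case,
$$\sum_{s\le t}(\mu_{\theta_s}+\lambda^\top\rho)=\sum_{s\le t}\big(\mu_{\theta_s}+\lambda^\top(c_s+w_s)\big)-\lambda^\top\Delta_t\lesssim q+\mathcal B_t+|\Delta_t| .$$
The left side is a sum of bounded i.i.d. variables with mean $J>0$. By Chebyshev's inequality and (10), this event has probability $O(1/q^2)$. Summing over $q$ gives $\mathbb E\mathcal B\lesssim1$. ∎

### B.4 Proof of Theorem 4.1

Let $\kappa_*=4^{-h-1}\min\{\delta/64,\rho^{\min}/2\}$. Let $\mathcal E$ be the event that the plan held after round $T_1$ is correct and that $\max_{t\le T_1}|\Delta_t|\le\kappa_*T/2$. By Lemmas B.2 and B.5, $\Pr[\mathcal E^c]\lesssim1/T$. On $\mathcal E$, all later rounds are good, and $\kappa_*\le\kappa_\ell\le\delta/16$ for $0\le\ell\le h+1$.

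**The exit times.** On $\mathcal E$, set $t_{h+1}=T_1$ and, for $\ell=h,\dots,0$,
$$t_\ell=\min\big(\{t\ge t_{\ell+1}:|\Delta_t|>\kappa_\ell(T-t)\}\cup\{T\}\big).$$
Write $\nu_\ell=T-t_\ell$. Level $\ell$ is used in rounds $t_{\ell+1}+1,\dots,t_\ell$.

We have $|\Delta_{T_1}|\le\kappa_{h+1}\nu_{h+1}$. A single round overshoots a threshold by at most $G+1$, and the thresholds grow as $\ell$ decreases. By downward induction,
$$|\Delta_t|\le\kappa_\ell(T-t)+G+1\qquad\text{for }t_{\ell+1}\le t\le t_\ell .\tag{11}$$

**One level takes a square root.** Condition on the history at time $t_{\ell+1}$, and consider the process that keeps using the level-$\ell$ rule until time $T$. It agrees with our run up to time $t_\ell$. For this process, put
$$Y_t=\max_{t_{\ell+1}\le s\le t}|Q_\ell\Delta_s|,\qquad W_t=|P_\ell\Delta_t|-Y_t .$$
By Lemma B.3 and Doob's inequality,
$$\mathbb EY_T\le|Q_\ell\Delta_{t_{\ell+1}}|+2G\sqrt{\nu_{\ell+1}}.\tag{12}$$

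Lemma B.4 applies to $W_t$, which starts at a value of at most $\kappa_{\ell+1}\nu_{\ell+1}+G+1$. Since $\kappa_{\ell+1}\le\delta/16$, it gives $\mathbb Ee^{\eta W_{T-\nu}}\lesssim e^{\eta\kappa_{\ell+1}\nu}$ for $0\le\nu\le\nu_{\ell+1}$. As $\kappa_\ell=4\kappa_{\ell+1}$,
$$\Pr[W_{T-\nu}>\kappa_\ell\nu/2]\lesssim e^{-\eta\kappa_*\nu}.$$

If $\nu_\ell=\nu\ge1$, then $\kappa_\ell\nu<|\Delta_{T-\nu}|\le W_{T-\nu}+2Y_T$. So either $\nu\le4Y_T/\kappa_\ell$ or $W_{T-\nu}>\kappa_\ell\nu/2$. Therefore, under the same conditioning,
$$\mathbb E\nu_\ell\lesssim\mathbb EY_T+\sum_{\nu\ge1}\nu e^{-\eta\kappa_*\nu}\lesssim1+\mathbb EY_T.\tag{13}$$

**Combining the levels.** Let $\bar\nu_\ell=\mathbb E[\nu_\ell\mathbf 1_{\mathcal E}]$. By (12), (13) and Lemma B.5, $\bar\nu_h\lesssim\sqrt T+\mathbb E\mathcal B$. If $d=\infty$, part 2 of Lemma B.3 gives $Y_T\le G\mathcal B$ at level $h$, so in that case $\bar\nu_h\lesssim1+\mathbb E\mathcal B$.

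For $\ell<h$, all good rounds up to time $t_{\ell+1}$ were played at levels above $\ell$. By part 2 of Lemma B.3, $|Q_\ell\Delta_{t_{\ell+1}}|\le G\mathcal B$. Jensen's inequality then gives
$$\bar\nu_\ell\lesssim1+\mathbb E\mathcal B+\sqrt{\bar\nu_{\ell+1}} .$$
Recall that $d=h+1$ when $d$ is finite. In both cases we conclude that
$$\bar\nu_0\lesssim T^{2^{-d}}+\mathbb E\mathcal B.\tag{14}$$

**From the stopping time to the regret.** Let $\tau$ be the number of rounds that the true algorithm plays before stopping. The inventory after round $t$ is at least $\rho(T-t)-\Delta_t$. On $\mathcal E$, the definition of $\mathcal E$ and (11) give
$$|\Delta_t|\le\rho^{\min}(T-t)/2+G+1\qquad\text{for all }t\le t_0.$$
So Step 1 can stop the run before time $t_0$ only when $O(1)$ rounds remain. Hence $T-\tau+|\Delta_\tau|\lesssim\nu_0+1$ on $\mathcal E$.

By (9), every good round satisfies $\mathbb E[r_t\mid\mathcal H_{t-1}]=J+\lambda^\top\mathbb E[\zeta_t\mid\mathcal H_{t-1}]$. In a bad round, the two sides differ by $O(1)$. Summing up to the stopping time $\tau$,
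$$V^{\rm FL}-Rew\le J\,\mathbb E[T-\tau]-\lambda^\top\mathbb E\Delta_\tau+O\big(\mathbb E\mathcal B+T\Pr[\mathcal E^c]\big)\lesssim1+\bar\nu_0+\mathbb E\mathcal B+T\Pr[\mathcal E^c].$$
By (14) and Lemma B.5, this is $O(T^{2^{-d}})$. ∎

### B.5 Bandit Feedback

Suppose the agent observes only $\theta_t$, $r_t$ and $c_t$. Modify Algorithm 1 to play uniformly random non-null actions in the first $q=\lceil\log^3T\rceil$ rounds, and never to probe. It then computes a single plan from the empirical outcome distribution of each pair. The safety test uses the consumption vectors observed for that pair.

Each non-null pair receives $\Omega(q)$ samples, except with probability $e^{-\Omega(q)}$. The proof of Lemma B.2 shows that the plan is incorrect with probability $e^{-\Omega(\sqrt q)}=O(T^{-2})$. Count the first $q$ rounds as bad. Then $\mathbb E\mathcal B\lesssim\log^3T$, and (10) holds at $t=T_1$ by the same proof. Appendix B.4 applies unchanged and gives regret $O(T^{2^{-d}}+\log^3T)$.

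## C Missing Proofs in Section 5

### C.1 Steering Problems

A *steering problem* has finitely many actions with steps $f(a,\gamma)\in[-1,1]^k$, where $0$ lies in the convex hull of the drifts $\mathbb E_\gamma f(a,\gamma)$. A controller starts at the origin and adaptively takes $T$ steps. Its loss $L$ is the sup norm of its final position. Let $L_T^*$ be the least expected loss.

Associate with it a CDMK instance with one request type and $2k$ resources, each with $\rho^{i,\pm}=1/2$. Each action earns $1$ and consumes $1/2\pm f^i(a,\gamma)/4$ of resource $(i,\pm)$. Add a null action. Then $V^{\rm FL}=T$.

**Lemma C.1.** *$L_T^*/3\le\mathrm{Gap}_T\le L_T^*+3$.*

*Proof.* After $N$ non-null actions with total step $y$, the inventory constraints say exactly that $\|y\|_\infty\le2(T-N)$. Given a feasible strategy, skip its null rounds and append $T-N$ arbitrary steps. The resulting controller has $L\le3(T-N)$, which proves the first inequality.

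Conversely, follow an optimal controller as long as its position $y_t$ satisfies $\|y_t\|_\infty+1\le2(T-t-1)$, and play the null action afterwards. This is feasible. At the first $t$ for which the condition fails, the controller's eventual loss satisfies $L\ge\|y_t\|_\infty-(T-t)>T-t-3$. ∎

In these instances, $F_0$ consists of the mixtures of non-null actions with zero drift, and all slacks vanish. Under the map $y\mapsto(y,-y)/4$, the space $H_\ell$ corresponds to the span of the drifts of the actions in $S_\ell$. An action is safe exactly when all its steps lie in this span.

We use the usual representation in which each class of actions reads its external factors from its own i.i.d. sequence. The number of factors read from a sequence is a bounded stopping time for it, given the other sequences and the controller's randomness.

### C.2 Proof of Theorem 5.1

**Lemma C.2.** *Let $Y_t$ be a walk from the origin with steps uniform on $\{\pm1\}^2$. For each $p\in(0,1]$ and every bounded stopping time $N$, we have $\mathbb EN^{p/2}\lesssim1+\mathbb E|Y_N|^p$. The constant depends only on $p$.*

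*Proof.* Let $s=s(y)=K+|y|^2$ and $\psi(y)=s^{p/2}$, where $K\ge1$. The Laplacian of $\psi$ is
$$2p\,s^{p/2-1}+p(p-2)|y|^2s^{p/2-2}\ge p^2s^{p/2-1}.$$
Its third derivatives within one step of $y$ are $O(s^{(p-3)/2})$, uniformly in $K$. For large $K$, Taylor's formula therefore gives
$$\mathbb E\psi(y+\gamma)-\psi(y)\ge\tfrac{p^2}4s^{p/2-1}.$$
By concavity, for $t\ge0$,
$$\mathbb E\big(t+1+s(y+\gamma)\big)^{p/2}-(t+s)^{p/2}\le\tfrac{3p}2s^{p/2-1}.$$
Summing both inequalities up to time $N$ gives $\mathbb EN^{p/2}\le K^{p/2}+(6/p)\,\mathbb E\psi(Y_N)$. ∎

Let the position consist of planar blocks $0,\dots,d-1$, and let $\gamma$ be uniform on $\{\pm1\}^2$. For $\ell\le d-2$, class $\ell$ has four actions. Each adds $\gamma$ to block $\ell$ and one of $\pm e_1,\pm e_2$ to block $\ell+1$. Class $d-1$ has one action, which adds $\gamma$ to block $d-1$.

By induction, $S_\ell$ consists of the classes $\ell,\dots,d-1$. Their drifts span the blocks above $\ell$, so exactly class $\ell$ is unsafe at level $\ell$. The depth is $d$, and Theorem 4.1 gives $\mathrm{Gap}_T\lesssim T^{2^{-d}}$.

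For the lower bound, fix a controller and put $g=1+\mathbb EL$. Let $N_\ell$ count its steps of class $\ell$, and let $Y^\ell$ be the sum of their external factors. Then
$$\|Y^0\|_\infty\le L,\qquad\|Y^{\ell+1}\|_\infty\le N_\ell+L .$$
Applying Lemma C.2 to class $\ell$ with $p=2^{-\ell}$ gives $\mathbb EN_\ell^{2^{-\ell-1}}\lesssim g$, by induction on $\ell$. The $N_\ell$ are nonnegative integers with sum $T$. Hence
$$T^{2^{-d}}\le\sum_\ell\mathbb EN_\ell^{2^{-d}}\le\sum_\ell\mathbb EN_\ell^{2^{-\ell-1}}\lesssim g .$$
Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem 5.2

**The instance.** The position is $(w,y,x,z)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R$. With $\gamma=(\gamma^1,\gamma^2)$, the seven actions have the following steps.

| Action | $w$ | $y$ | $x$ | $z$ |
|---|---|---|---|---|
| source | $0$ | $0$ | $\gamma^1$ | $1$ |
| idle | $0$ | $0$ | $0$ | $-1$ |
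| relay $\pm$ | $0$ | $\gamma$ | $\pm1$ | $-1$ |
| free $i$, for $i=1,2$ | $0$ | $-e_i$ | $0$ | $-1$ |
| paid | $\gamma^1$ | $(1,1)$ | $0$ | $-1$ |

All seven actions lie in $S_0$. Their drifts span $\{w=0\}$, so only the paid action is unsafe. Without it, the free actions cannot appear in a mixture with zero drift. So $S_1$ consists of source, idle and the relays. Their drifts span the $(x,z)$-plane, and the relays are unsafe.

Then $S_2$ consists of source and idle. Their drifts span the $z$-axis, and source is unsafe. Idle alone has nonzero drift, so $F_3=\emptyset$ and the depth is three.

Put $\alpha=\pi/(\pi+\omega)\in(1/2,1)$. By Lemma C.1, it suffices to prove that $L_T^*=T^{(1-\alpha)/4+o(1)}$.

**The wedge.** Let $\mathcal K=\mathbb R^2_{\ge0}$, and let $D(y)=\max\{0,-y^1,-y^2\}$ be the sup-norm distance from $y$ to $\mathcal K$. Choose a linear map $\Lambda$ such that $\Lambda\gamma$ has identity covariance. The cosine of the angle between $\Lambda e_1$ and $\Lambda e_2$ is $-\cos\omega$. So $\Lambda$ maps $\mathcal K^c$ to a wedge of angle $\pi+\omega=\pi/\alpha$.

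Write $(r,\varphi)$ for the polar coordinates of $\Lambda y$, with $\varphi\in(-\pi,\pi]$ measured from the bisector of this wedge. (Rewards play no further role, so $r$ now denotes a radius.) Then $\mathcal K^c=\{r>0,\ |\varphi|<\pi/(2\alpha)\}$. For $p\in(1/2,1)$ and $0<|\sigma|<1$, let
$$\psi(y)=r^p(\cos p\varphi+\sigma).$$
As a function of $\Lambda y$, this has Laplacian $\sigma p^2r^{p-2}$. Its third derivatives are $O(r^{p-3})$ away from the ray $\varphi=\pi$. By Taylor's formula, for all sufficiently large $r_0$,
$$\mathbb E\psi(y+\gamma)-\psi(y)\ \text{ has the sign of }\sigma\text{ whenever }y\notin\mathcal K\text{ and }r\ge r_0.\tag{15}$$

**Upper bound.** Fix $p\in(1/2,\alpha)$. Choose $\sigma<0$ close enough to zero that $\psi\gtrsim r^p$ on a sector slightly wider than $\mathcal K^c$. Take $r_0$ so large that one step from $\mathcal K^c\cap\{r\ge r_0\}$ stays in this sector. Let $\bar r=\sqrt T/\log T$.

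Consider a walk with steps $\gamma$, started at $y_0$ and stopped when
$$y\in\mathcal K,\quad\text{or}\quad r<r_0,\quad\text{or}\quad r\ge\bar r.\tag{16}$$
Unless the walk stops at once, (15) makes $\psi$ a nonnegative supermartingale along it. In either case,
$$\Pr[\text{the walk stops with }r\ge\bar r]\lesssim(|y_0|/\bar r)^p.\tag{17}$$

Use the following controller.

1. Play source $\lfloor T/2\rfloor$ times.
2. Play $|x|$ relays to bring $x$ to zero. Call the resulting value of the planar block $y_0$.
3. Alternate the two relays until (16) holds.
4. Play the paid action $D(y)$ times, and then play free actions until $y=0$.
5. Play idle until time $T$.

Abort, and play arbitrarily, if stage 2 needs more than $T^{2/3}$ steps, if it ends with $r\ge\bar r$, or if stage 3 needs more than $T/4$ steps. The first two events have probability $O(T^{-2})$ by Hoeffding's inequality. For the third, the central limit theorem shows that the walk leaves the disc $\{r<\bar r\}$ with probability at least $1/2$ in each block of $O(\bar r^2)$ steps. So this event has probability $e^{-\Omega(\log^2T)}$. Aborts therefore contribute $o(1)$ to the expected loss.

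Without an abort, stage 4 takes $O(\bar r)$ steps, so all stages fit in the horizon for large $T$. At the end, $|z|\le1$, $|x|\le1$ and $y=0$, while $w$ is a sum of fair signs, one for each paid step. The number of paid steps is $O(\bar r)$ if stage 3 ends with $r\ge\bar r$, and $O(1)$ otherwise.

Stage 2 has expected length $O(\sqrt T)$, so $\mathbb E|y_0|^2\lesssim\sqrt T$. By (17),
$$L_T^*\lesssim1+\bar r^{\,1/2-p}\,\mathbb E|y_0|^p\lesssim T^{(1-p)/4}\log T .$$
Letting $p\uparrow\alpha$ gives $L^*_T\le T^{(1-\alpha)/4+o(1)}$.

**Lower bound.** Fix $p\in(\alpha,1)$. Choose a small $\sigma>0$ and an angle $\varphi_0<\pi/(2\alpha)$ such that $\psi\le0$ for $\varphi_0\le|\varphi|\le\pi/(2\alpha)$. For a large $r_0$, define
$$\chi=(\psi-2r_0^p)^+\ \text{ on }\mathcal K^c,\qquad \chi=0\ \text{ on }\mathcal K.$$

If $\chi(y)>0$, then $r>r_0$ and $|\varphi|<\varphi_0$, so every step from $y$ stays in $\mathcal K^c$. By (15), $\mathbb E\chi(y+\gamma)\ge\chi(y)$. The same inequality is trivial when $\chi(y)=0$. Thus $\chi$ is a submartingale along the walk. Also $\chi\lesssim D^p$, because $D\gtrsim r$ on the sector $|\varphi|\le\varphi_0$.

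Fix an optimal controller and put $g=1+\mathbb EL$. By the upper bound, $g\le T^{1/4}$ for large $T$. Let $N_{\rm s}$, $N_{\rm r}$ and $N_{\rm p}$ count its source, relay and paid steps. Let $U_j$ be the sum of the first $j$ signs of the source sequence. Let $Y_j$ be the sum of the first $j$ factors of the relay sequence, and put $Y=Y_{N_{\rm r}}$. The final values of $z$, $x$ and $y$ give
$$|2N_{\rm s}-T|\le L,\qquad|U_{N_{\rm s}}|\le N_{\rm r}+L,\qquad D(Y)\le N_{\rm p}+L.\tag{18}$$
We bound $\mathbb ED(Y)^p$ from both sides.

*From below.* By the central limit theorem, there is a constant $\epsilon>0$ such that $\Pr[\chi(Y_j)\ge\epsilon j^{p/2}]\ge2\epsilon$ for all large $j$. By orthogonality of martingale increments and (18),
$$\mathbb E\big(U_{N_{\rm s}}-U_{\lfloor T/2\rfloor}\big)^2=\mathbb E\big|N_{\rm s}-\lfloor T/2\rfloor\big|\le g .$$
So $U_{N_{\rm s}}/\sqrt T$ converges in law to a non-degenerate normal variable, while $L/\sqrt T\to0$ in probability. By (18), there is a constant $\epsilon'>0$ such that $j=\lfloor\epsilon'\sqrt T\rfloor$ satisfies $\Pr[N_{\rm r}\ge j]\ge1-\epsilon$ for large $T$. Optional stopping now gives
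$$\mathbb ED(Y)^p\gtrsim\mathbb E\chi(Y_{N_{\rm r}})\ge\mathbb E\chi(Y_{N_{\rm r}\wedge j})\ge\epsilon^2j^{p/2}\gtrsim T^{p/4}.\tag{19}$$

*From above.* The coordinate $w$ is a martingale whose quadratic variation is the number of paid steps, and its final absolute value is at most $L$. Lemma A.2 gives $\Pr[N_{\rm p}\ge s]\lesssim g/\sqrt s$ for $s\ge1$. With (18), Markov's inequality for $L$, and $g\ge1$, we obtain
$$\Pr[D(Y)\ge s]\lesssim g/\sqrt s\qquad\text{for all }s>0.$$
We always have $D(Y)\le T$. By the Azuma–Hoeffding inequality, $D(Y)\le\sqrt T\log T$ except with probability $O(T^{-2})$. Since $p>1/2$,
$$\mathbb ED(Y)^p\lesssim1+g\int_0^{\sqrt T\log T}s^{p-3/2}\,ds\lesssim g\,T^{p/2-1/4}\log T.\tag{20}$$

Comparing (19) and (20) gives $g\gtrsim T^{(1-p)/4}/\log T$. Letting $p\downarrow\alpha$ yields $L_T^*\ge T^{(1-\alpha)/4-o(1)}$. Finally, $(1-\alpha)/4=\omega/(4(\pi+\omega))$, which proves the theorem. ∎
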